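\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\heading}[1]{\bigskip\noindent\textit{#1}\par\medskip}

\begin{document}

\begin{center}
\Large\bf On the sign choice property in functional logistic regression: the L\'evy case
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A sample of random curves has the sign choice (SC) property when, almost surely, the curves show every pattern of signs at some instant. Berrendero, Bueno-Larraz and Cuevas used this property to prove that maximum likelihood fails in functional logistic regression with Brownian regressors, and they suggested an extension to L\'evy processes. We decide whether SC holds for every L\'evy process and every sample size. First, we extend Rogozin's regularity test from the half-line to orthants: independent L\'evy processes are simultaneously positive at arbitrarily small times if and only if $\int_0^1\prod_i\P(X_i(t)>0)\,\dd t/t=\infty$. The open convex cones that admit such a test are exactly those containing an orthant. Second, we express the test in terms of the L\'evy triplets. Each process has a critical sample size $n^*$ beyond which SC fails, and all the values $0,1,2,\ldots,\infty$ occur among processes with the Brownian covariance. Third, the logistic model with one impact point and a bounded intercept separates two classes almost surely if and only if the smaller class has at most $n^*$ members. When $n^*$ is finite, the probability of separation decays exponentially with the sample size.
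\end{abstract}

\section{Introduction: statement of the problem}\label{sec:int}

\noindent\textit{Logistic regression and the sign choice property}\par\medskip

Let $X=\{X(t):t\in[0,1]\}$ be a centred process with continuous covariance $K$, and let $\mathcal H(K)$ be its reproducing kernel Hilbert space (RKHS). \citet{bbc} study the following model for a binary response $Y$:
\begin{equation}\label{eq:model}
\P(Y=1\,|\,X)=\frac1{1+\exp\{-\beta_0-\langle\beta,X\rangle_K\}},\qquad \beta_0\in\R,\quad\beta\in\mathcal H(K).
\end{equation}
Here $\beta\mapsto\langle\beta,X\rangle_K$ is the linear isometry into $L^2(\Omega)$ that sends $K(t,\cdot)$ to $X(t)$. The slopes $\beta=bK(t,\cdot)$ give the impact point model of \citet{lm}.

In finite dimension, the maximum likelihood estimator (MLE) does not exist when a hyperplane separates the classes \citep{aa}. As a functional counterpart, \citet{bbc} introduce the following condition on independent copies $X_1,\ldots,X_n$ of $X$.

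\begin{assumption}[\textbf{SC}]
For each $(s_1,\ldots,s_n)\in\{-1,1\}^n$ there is almost surely a time $t\in[0,1]$ with $s_iX_i(t)>0$ for all $i$.
\end{assumption}

They prove that SC rules out the existence of the MLE, and that Brownian motion has this property for all $n$. In their Remark 2 they suggest, without proof, an extension to L\'evy processes with continuous covariance, and they mention the Poisson process.

\heading{The question}

Which L\'evy processes have the SC property, and for which sample sizes?

The Brownian proof combines Blumenthal's zero-one law with the fact that each pattern has probability $2^{-n}$ at every time. For other L\'evy processes the probability of a pattern can tend to zero as $t\downarrow0$, and the pattern may or may not occur. The covariance cannot decide the matter, since it is always a multiple of $\min(s,t)$. We will see that a process can have the property for samples of size $7$, say, and lose it for samples of size $8$.

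\heading{Some preliminaries and notation}

All L\'evy processes start at the origin and have right-continuous paths with left limits. No moments are assumed before Section~\ref{sec:mle}. A real L\'evy process $X$ has triplet $(\gamma,\sigma^2,\Pi)$, relative to the truncation $\ind_{\{|y|\le1\}}$. We write
\[
\rho(t)=\P(X(t)>0),\qquad \Pi^+(x)=\Pi((x,\infty)),\qquad \Pi^-(x)=\Pi((-\infty,-x)).
\]
We call $X$ \emph{diffuse} if $\sigma>0$ or $\Pi(\R)=\infty$. In that case $X(t)$ has no atoms for $t>0$ \citep[Theorem 27.4]{sato}. Otherwise $X$ is a compound Poisson process with drift, and with positive probability it has no jumps in $[0,1]$.

Put $[y]_x=\max\{-x,\min\{y,x\}\}$. The truncated mean of $-X$ is
\[
B(x)=-\gamma+\int\big(y\ind_{\{|y|\le1\}}-[y]_x\big)\,\Pi(\dd y),\qquad x>0.
\]
This function is locally absolutely continuous, with $B'=\Pi^--\Pi^+$ almost everywhere. By dominated convergence, $xB(x)\to0$ as $x\downarrow0$. If $X$ is centred, $B(x)=\int_x^\infty(\Pi^+(y)-\Pi^-(y))\,\dd y$.

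An \emph{orthant} is a set $\{z\in\R^n:s_iz_i>0\text{ for all }i\}$, with $s_i=\pm1$. A L\'evy process $Z$ in $\R^n$ \emph{enters an open set $\Gamma$ immediately} if the event $\inf\{t>0:Z(t)\in\Gamma\}=0$ has probability one. By Blumenthal's law, its probability is otherwise zero.

\heading{Some related literature}

The case $n=1$ is classical. \citet{rogozin} proved that $X$ enters $(0,\infty)$ immediately if and only if $\int_0^1\rho(t)\,\dd t/t=\infty$, a local analogue of the criterion of \citet{spitzer}. He also proved that processes of unbounded variation enter both half-lines immediately. \citet{bertoin} completed the description in terms of the triplet by settling the case of bounded variation and zero drift. \citet{doney} characterized the processes with $\rho(t)\to1$ as $t\downarrow0$; see \citet{maller16,maller18} for later one-dimensional developments.

In several dimensions, \citet{fu} give a Wiener test for space-time lattice walks, and \citet{hr} study the time at which Brownian motion hits an orthant. We know of no earlier test for orthants that covers arbitrary independent L\'evy coordinates. On the statistical side, sharp results on separation for finite-dimensional regressors are due to \citet{cs} and \citet{clm}.

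\heading{The contents of this work}

Theorem~\ref{th:cone} (Section~\ref{sec:cone}) extends Rogozin's test to orthants and identifies the convex cones for which it is valid. Theorem~\ref{th:triplet} (Section~\ref{sec:triplet}) writes the test in terms of the triplets, which carries the Rogozin--Bertoin classification to every dimension. Theorem~\ref{th:sc} (Section~\ref{sec:sc}) answers the question above. Theorem~\ref{th:mle} (Section~\ref{sec:mle}) gives the consequences for maximum likelihood.

\section{An integral test for cones: validity conditions}\label{sec:cone}

Our arguments rest on the exchangeability of the increments. We begin with a bound for sampling without replacement. It is a weak form of the Manickam--Mikl\'os--Singhi inequality, which \citet{pok} proved with the sharp constant when $m/k$ is large. A standard fourth moment argument is enough here.

\begin{lemma}\label{lem:sample}
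Let $x_1,\ldots,x_m$ be real numbers with average $\bar x$, and let $1\le k\le m/2$. If $S$ is the sum of $k$ of them, drawn at random without replacement, then $\P(S\ge k\bar x)\ge k/(40m)$.
\end{lemma}

\begin{proof}
We may assume that $\bar x=0$ and $\sum x_i^2=m$. Then $\E S^2=k(m-k)/(m-1)\ge k/2$. The mean of a continuous convex function of $S$ is at most its mean under sampling with replacement \citep[Theorem 4]{hoeffding}. Hence
\[
\E S^4\le \frac km\sum x_i^4+3k^2\le km+3k^2\le\frac52km.
\]
Since $\E S^+=\E|S|/2$, the Cauchy--Schwarz and H\"older inequalities give
\[
\P(S>0)\ge\frac{(\E|S|)^2}{4\,\E S^2}\ge\frac{(\E S^2)^2}{4\,\E S^4}\ge\frac k{40m}.\qedhere
\]
\end{proof}

The next inequality bounds the probability of a visit during a whole interval by the probability at a single earlier time.

\begin{lemma}\label{lem:max}
Let $Z$ be a L\'evy process in $\R^n$ with independent coordinates, and let $\Gamma$ be an open convex cone containing an orthant. For $0<2u<v$,
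\[
\P\big(Z(t)\in\Gamma\text{ for some }t\in[2u,v)\big)\le(40v/u)^n\,\P(Z(u)\in\Gamma).
\]
\end{lemma}

\begin{proof}
After changing the signs of some coordinates, $\Gamma$ contains the positive orthant. Then $\Gamma+[0,\infty)^n\subset\Gamma$.

Fix $k\ge1$ and put $S_m=Z(mu/k)$. Let $M$ be the largest integer $m\in[2k,kv/u]$ with $S_m\in\Gamma$, if there is one. For a given $m$ in this range, reorder the first $m$ increments of the walk, using an independent uniform permutation in each coordinate. This preserves the law of the walk, because the coordinates are independent. It also leaves $S_m,S_{m+1},\ldots$ unchanged, and hence the event $\{M=m\}$. Conditioning on the original increments and applying Lemma~\ref{lem:sample} in each coordinate, we get
\[
\P\Big(M=m,\ S_k\ge\frac kmS_m\text{ coordinatewise}\Big)\ge\Big(\frac u{40v}\Big)^n\P(M=m).
\]
On the event on the left, $Z(u)=S_k\in\Gamma$. Summing over $m$ proves the inequality for visits at grid times. Now let $k\to\infty$ along the powers of $2$, using that $\Gamma$ is open and the paths are right-continuous.
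\end{proof}

Taking $n=1$ and $v\downarrow t$, we see that every real L\'evy process satisfies
\begin{equation}\label{eq:compare}
\rho(t)\le40(t/u)\rho(u),\qquad t\ge2u.
\end{equation}
Integrating the $n$th power of this bound against $\dd u/u$ on $[t/4,t/2]$ gives
\begin{equation}\label{eq:tozero}
\int_0^1\rho(t)^n\,\frac{\dd t}t<\infty\quad\Longrightarrow\quad\lim_{t\downarrow0}\rho(t)=0.
\end{equation}

\begin{theorem}\label{th:cone}
Let $\Gamma\subset\R^n$ be a non-empty open convex cone. For a L\'evy process $Z$ in $\R^n$, consider the condition
\begin{equation}\label{eq:test}
\int_0^1\P(Z(t)\in\Gamma)\,\frac{\dd t}t=\infty.
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{eq:test} holds, then $Z$ enters $\Gamma$ immediately.
\item[(b)] If $\Gamma$ contains an orthant, the converse holds for every $Z$ with independent coordinates.
\item[(c)] If $\Gamma$ contains no orthant, the converse fails for some $Z$ with independent coordinates.
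\end{itemize}
In particular, a vector of independent L\'evy processes $X_1,\ldots,X_n$ enters the positive orthant immediately if and only if $\int_0^1\prod_i\P(X_i(t)>0)\,\dd t/t=\infty$.
\end{theorem}

\begin{proof}
For $j\ge1$, let $E_j$ be the event that $Z(t)\in\Gamma$ for some $t\in[2^{-j},2^{-j+1})$, and put $p_j=\P(E_j)$.

(a) Condition \eqref{eq:test} implies $\sum p_j=\infty$. Given $j<l$, cut $[0,2^{-j}]$ into $M=2^{l-j-1}$ intervals of length $2^{-l+1}$. Let $\xi_r$ be the indicator of $E_l$, evaluated on the increments of $Z$ over the $r$th interval. The $\xi_r$ are independent and identically distributed, and $\xi_1=\ind_{E_l}$.

The event $E_j$ depends only on $Z(2^{-j})$ and on later increments, so it is invariant under permutations of the $M$ pieces. Therefore
\[
\operatorname{Cov}(\ind_{E_l},\ind_{E_j})=\operatorname{Cov}\Big(\frac1M\sum_{r=1}^M\xi_r,\ind_{E_j}\Big)\le\sqrt{\frac{p_lp_j}M}\le2^{-(l-j-1)/2}\,\frac{p_l+p_j}2.
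\]
It follows that $T_J=\sum_{j\le J}\ind_{E_j}$ satisfies $\operatorname{Var}(T_J)\le8\,\E T_J$. By Chebyshev's inequality $T_J\to\infty$ in probability, and by monotonicity almost surely.

(b) Lemma~\ref{lem:max} gives $p_j\le320^n\,\P(Z(u)\in\Gamma)$ for all $u\in[2^{-j-2},2^{-j-1}]$. If the integral in \eqref{eq:test} is finite, then $\sum p_j<\infty$. Almost surely, only finitely many $E_j$ occur.

(c) Let $e_1,\ldots,e_n$ be the canonical basis. If $\overline\Gamma$ contained $e_i$ or $-e_i$ for every $i$, its interior $\Gamma$ would contain an orthant. So there is an $i$ with $e_i,-e_i\notin\overline\Gamma$. Fix $z\in\Gamma$. The set $\{r:z+re_i\in\Gamma\}$ is then contained in some interval $[-R,R]$.

Take $Z(t)=tz+W(t)e_i$, where $W$ is a real Brownian motion. Its coordinates are independent, and $\P(Z(t)\in\Gamma)\le\P(|W(t)|\le Rt)=O(\sqrt t)$. Thus \eqref{eq:test} fails. However, $Z(t)\in\Gamma$ at every positive zero of $W$, and these zeros accumulate at $0$.
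\end{proof}

\heading{Some comments on Theorem~\ref{th:cone}}

The orthants, which enter the logistic model through the labels, are thus the minimal convex cones for which Rogozin's test is valid under independence.

If dependent coordinates are allowed, the only proper convex cones left are the half-spaces, where the problem is one-dimensional. Indeed, any other proper open convex cone $\Gamma$ lies in an open half-space that contains a point $w\notin\overline\Gamma$. Then also $-w\notin\overline\Gamma$, and the proof of (c) applies with $w$ in place of $e_i$.

The proof of (a) works for any open set. Its covariance bound is closely related to the bound of \citet{dks} on the maximal correlation between partial sums. The use of dyadic blocks in such tests is classical; see, for example, \citet{kesten}.

\section{The test in terms of the L\'evy triplet}\label{sec:triplet}

The function $\rho$ is rarely available in closed form, so we look for a substitute. For $x>0$, let $X^x$ be the process obtained from $X$ by deleting all jumps larger than $x$. Negative jumps are kept. By the L\'evy--Khintchine formula,
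\begin{equation}\label{eq:laplace}
\E\exp\{X^x(t)/x\}=e^{-t\phi(x)},
\end{equation}
where
\[
\phi(x)=-\frac\gamma x-\frac{\sigma^2}{2x^2}-\int\Big((e^{y/x}-1)\ind_{\{y\le x\}}-\frac yx\ind_{\{|y|\le1\}}\Big)\Pi(\dd y).
\]
With the convention $\inf\emptyset=\infty$, define
\[
N(t)=\inf\{\Pi^+(x):\ x>0,\ t\phi(x)\ge1\},\qquad\theta(t)=\min\{1,tN(t)\}.
\]
Informally, $N(t)$ is the rate of the jumps that are large enough to cancel the typical descent of the process up to time $t$. Both $N(t)$ and $\theta(t)/t$ are non-increasing.

For identically distributed coordinates there is a simpler answer. It involves the following condition, which is essentially the criterion of \citet{doney} for $\rho(t)\to0$.

\begin{assumption}[\textbf{D}]
$\sigma=0$, $B(x)>0$ for all small $x$, and $x\Pi^+(x)/B(x)\to0$ as $x\downarrow0$.
\end{assumption}

\begin{theorem}\label{th:triplet}
(a) Let $X_1,\ldots,X_n$ be diffuse L\'evy processes, with associated functions $\rho_i$ and $\theta_i$. Then
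\[
\int_0^1\prod_{i=1}^n\rho_i(t)\,\frac{\dd t}t<\infty\quad\Longleftrightarrow\quad\int_0^1\prod_{i=1}^n\theta_i(t)\,\frac{\dd t}t<\infty.
\]
(b) Let $X$ be a diffuse L\'evy process and let $n\ge1$. Then $\int_0^1\rho(t)^n\,\dd t/t<\infty$ if and only if (D) holds and, for small $\delta>0$,
\begin{equation}\label{eq:J}
\int_{(0,\delta]}\Big(\frac x{B(x)}\Big)^n\,\Pi([x,\infty))^{n-1}\,\Pi(\dd x)<\infty.
\end{equation}
\end{theorem}

The proof uses two auxiliary bounds. In both we may take $t=1$, since passing to the process $X(t\,\cdot)$ multiplies $\Pi$ and $\phi$ by $t$.

\begin{lemma}\label{lem:lower}
There are absolute constants $\varepsilon,c\in(0,1)$ with the following property. If $X$ is diffuse, $\rho(t)\le\varepsilon$ and $a$ is a median of $-\inf_{s\le t}X(s)$, then
\[
a>0,\qquad t\Pi^+(2a)\le8\rho(t),\qquad t\phi(2a)\ge c.
\]
\end{lemma}

\begin{proof}
Take $t=1$ and write $\rho=\rho(1)$. Upper and lower bars denote the supremum and infimum over $[0,1]$. Since $\P(\underline X\ge0)\le\rho<1/2$, we have $a>0$. Since $\P(\underline X\ge-a)\ge1/2$, the strong Markov property at the first passage above $a$ gives
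\[
\P(\overline X>a)\le2\,\P(X(1)\ge0)=2\rho.
\]

Consider the times $s\le1$ at which $X$ has a jump larger than $2a$, having stayed in $[-a,a]$ before $s$. There is at most one such time, and its existence implies $\overline X>a$. By the compensation formula, their expected number is at least $\Pi^+(2a)(1/2-2\rho)$. Hence $\Pi^+(2a)\le8\rho$ if $\varepsilon\le1/8$.

Let $V=X^{2a}$. Then $V\le X$, and $V$ overshoots any positive level by at most $2a$. Repeated use of the strong Markov property gives $\P(\overline V>a+3ka)\le(2\rho)^{k+1}$ for $k\ge0$. If $4e^3\varepsilon\le1$, we obtain
\[
\E e^{V(1)/a}\le e+\sum_{k\ge0}e^{3k+4}(2\rho)^{k+1}\le2e,\qquad\text{so that}\qquad\E e^{V(3)/a}\le(2e)^3.
\]

By \eqref{eq:compare}, $\rho(s)\le120\rho$ for $s\in[2,3]$. With probability at least $1/2$, the process $X$ passes below $-a/2$ by time $1$. Restarting it at that passage gives $\P(X(3)\le-a/2)\ge(1-120\rho)/2\ge1/4$ for small $\varepsilon$. We now use \eqref{eq:laplace}, with the Cauchy--Schwarz inequality on the event $\{V(3)>0\}$:
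\[
e^{-3\phi(2a)}=\E e^{V(3)/(2a)}\le1-\tfrac14(1-e^{-1/4})+\sqrt{120\,\varepsilon\,(2e)^3}.
\]
For a small absolute $\varepsilon$, the right-hand side is less than one.
\end{proof}

The second bound is a truncation argument in the style of \citet{fn}, applied at several levels at once.

\begin{lemma}\label{lem:upper}
For each integer $q\ge1$ there is a constant $C_q$ such that
\[
\rho(t)\le C_q\sup_{m=1,2,\ldots}m^{-q}\,\theta(t/m),\qquad t>0.
\]
\end{lemma}

\begin{proof}
Take $t=1$. It is enough to prove $\rho(1)\le C_q\eta$, with $C_q\ge1$, for every $\eta<1$ that exceeds the supremum. Put $M=\lfloor\eta^{-1/(2q+2)}\rfloor$. For $m\le M$ we have $\theta(1/m)<\eta m^q<1$, so there is an $x_m>0$ with
\[
\phi(x_m)\ge m,\qquad\Pi^+(x_m)\le\eta m^{q+1}.
\]
Both inequalities survive if $x_m$ is replaced by $\max\{x_m,\ldots,x_M\}$. We may therefore assume $x_1\ge\cdots\ge x_M$.

Let $V=X^{x_M}(1)$. As $V\le X^{x_m}(1)$, Markov's inequality and \eqref{eq:laplace} give $\P(V>-x_m)\le e^{1-m}$. The deleted jumps are independent of $V$, and their number is Poisson with mean $\Pi^+(x_M)\le\sqrt\eta$. According to whether there are none, one, or at least two of them,
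\[
\rho(1)\le e^{1-M}+\int_{(x_M,\infty)}\P(V>-y)\,\Pi(\dd y)+\eta.
\]
Splitting the integral at the points $x_m$ bounds it by $\eta+\eta\sum_{m\ge1}e^{1-m}(m+1)^{q+1}$. Finally, $e^{1-M}$ is at most a constant multiple of $(M+1)^{-2q-2}\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:triplet}]
(a) Lemma~\ref{lem:lower} and the bound $\theta_i\le1$ give $\theta_i(t/c)\le\max\{8/c,1/\varepsilon\}\rho_i(t)$ for all $t$. This proves the implication from left to right.

For the converse, take $q=n+2$. Given positive integers $m_1,\ldots,m_n$ with maximum $M$, the monotonicity of $\theta_i(t)/t$ gives $\theta_i(t/m_i)\le M\theta_i(t/M)$. Also, $\prod_im_i^{-q}\le M^{-q}$. By Lemma~\ref{lem:upper},
\[
\prod_i\rho_i(t)\le C_q^n\sum_{M\ge1}M^{-2}\prod_i\theta_i(t/M).
\]
It remains to integrate against $\dd t/t$.

\medskip
(b) Put $g(x)=B(x)/x$ and $w(z)=(e^z-1)\ind_{\{z\le1\}}-[z]_1$. From the definitions,
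\[
\phi(x)=g(x)-\frac{\sigma^2}{2x^2}-\int w(y/x)\,\Pi(\dd y).
\]
For $z<0$ we have $0\le w(z)\le\frac12\min\{z^2,1\}$. For $z>0$ we have $-\ind_{\{z>1\}}\le w(z)\le\min\{z^2,1\}$. With $U_\pm(x)=2\int_0^xy\,\Pi^\pm(y)\,\dd y$, this gives
\begin{equation}\label{eq:phig}
g(x)-\frac{\sigma^2+U_-(x)+2U_+(x)}{2x^2}\ \le\ \phi(x)\ \le\ g(x)+\Pi^+(x)-\frac{\sigma^2}{2x^2}.
\end{equation}

\emph{Step 1: convergence implies (D).} By \eqref{eq:tozero}, $\rho(t)\to0$. Let $t_a>0$ be a median of the first passage time of $X$ below $-a$. For each small $s$, we have $\P(X(s)<-a)\to1-\rho(s)>1/2$ as $a\downarrow0$. Hence $t_a\to0$. As $X$ almost surely has no jump at $t_a$, the number $a$ is a median of $-\inf_{s\le t_a}X(s)$.

Lemma~\ref{lem:lower} now shows that $\phi(x)>0$ for small $x$ and that $\Pi^+(x)/\phi(x)\to0$. By the upper bound in \eqref{eq:phig}, the same is true with $g$ in place of $\phi$. That bound also gives $\sigma^2/2\le xB(x)+x^2\Pi^+(x)\to0$. So (D) holds.

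\emph{Step 2: comparison of $\phi$ and $g$.} From now on assume (D), and put $\phi^*(x)=\sup_{y\ge x}\phi(y)$. We claim that, for small $x$,
\begin{equation}\label{eq:reg}
\Pi^+(x)+\Pi^-(x)\le4g(x),\qquad g(x)/8\le\phi(x)\le\phi^*(x)\le4g(x).
\end{equation}
Work on an interval $(0,\delta]$ where $B>0$ and $\Pi^+\le g/6$. There $B'\ge-B/(6x)$, so $x^{1/6}B(x)$ is non-decreasing and $B(x/2)\le2B(x)$. Consequently,
\[
B(x)\ge B(x)-B(x/2)\ge\frac x2\big(\Pi^-(x)-\Pi^+(x/2)\big)\ge\frac x2\Pi^-(x)-\frac13B(x).
\]
Thus $\Pi^-\le3g$, which proves the first claim.

It follows that $B'\le3B/x$. Hence $B(y)\ge(y/x)^3B(x)$ for $y\le x$, and $\int_0^xB\ge xB(x)/4$. Integration by parts gives $\int_0^xB=xB(x)+(U_+(x)-U_-(x))/2$. We also have $U_+(x)\le\frac13\int_0^xB$. The lower bound in \eqref{eq:phig} becomes
\[
x^2\phi(x)\ge\int_0^xB-\frac32U_+(x)\ge\frac12\int_0^xB\ge\frac{xB(x)}8.
\]
Finally, for every $y\ge x$ we have $B(y)\le B(x)+(y-x)\Pi^-(x)\le3yg(x)$. So $\phi(y)\le g(y)+\Pi^+(y)\le4g(x)$, and \eqref{eq:reg} is proved.

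\emph{Step 3: evaluation of the integral.} Since $X$ is diffuse and $\sigma=0$, the measure $\Pi$ is infinite. By \eqref{eq:reg}, $\phi(x)\to\infty$ as $x\downarrow0$, so $N(t)$ is finite for all $t$. It equals the $\Pi$-measure of the intersection of the half-lines $(x,\infty)$ with $t\phi(x)\ge1$. Hence
\[
\Pi\{y>0:t\phi^*(y)<1\}\le N(t)\le\Pi\{y>0:t\phi^*(y)\le1\}.
\]
As $\phi^*$ is non-increasing, Tonelli's theorem gives
\[
\int_0^1(tN(t))^n\,\frac{\dd t}t=\frac1n\int_{(0,\infty)^n}\frac{\Pi(\dd y_1)\cdots\Pi(\dd y_n)}{\max\{1,\phi^*(\min_iy_i)\}^n}.
\]
The multiple integral lies between $1$ and $n$ times its restriction to $\{y_1=\min_iy_i\}$. The region $\min_iy_i>\delta$ has finite measure. By \eqref{eq:reg}, the integral is therefore finite exactly when \eqref{eq:J} holds.

If $tN(t)\ge1$, then $\theta\ge1/2$ on $[t/2,t]$. So convergence of $\int_0^1\theta^n\,\dd t/t$ forces $\theta(t)=tN(t)$ for small $t$. Since always $\theta(t)\le tN(t)$, this convergence is also equivalent to \eqref{eq:J}. Part (a) completes the proof.
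\end{proof}

\section{The SC property: characterization and some particular cases}\label{sec:sc}

\begin{theorem}\label{th:sc}
Let $X$ be a real L\'evy process and let $n\ge1$. The following statements are equivalent.
\begin{itemize}
\item[(a)] A sample of $n$ independent copies of $X$ has the SC property.
\item[(b)] $\displaystyle\int_0^1\P(X(t)>0)^n\,\frac{\dd t}t=\int_0^1\P(X(t)<0)^n\,\frac{\dd t}t=\infty$.
\item[(c)] $X$ is diffuse, and neither $X$ nor $-X$ satisfies both (D) and \eqref{eq:J}.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that $X$ is not diffuse. With positive probability, all the curves equal the same linear function on $[0,1]$, so (a) fails. One of the probabilities in (b) is $O(t)$, so (b) fails as well. We may thus assume that $X$ is diffuse. Then (b) and (c) are equivalent by Theorem~\ref{th:triplet}.

Assume (b), and fix a pattern with $k$ positive signs. Its probability at time $t$ is $\rho(t)^k(1-\rho(t))^{n-k}$. The function $\rho$ is continuous on $(0,\infty)$, because $X$ is continuous in probability and has no atoms. If $\rho=1/2$ along a sequence tending to zero, Fatou's lemma and Blumenthal's law show that the pattern occurs almost surely, as in the Brownian case. Otherwise, $\rho-1/2$ has constant sign near zero. The probability of the pattern is then at least $\rho(t)^n$ for all small $t$, or at least $(1-\rho(t))^n$ for all small $t$. Theorem~\ref{th:cone}(a) applies in both cases.

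Conversely, suppose that (b) fails, say with $\int_0^1\rho^n\,\dd t/t<\infty$. Then $\rho(t)\to0$, and we claim that
\begin{equation}\label{eq:stay}
\P\Big(\sup_{s\le1}X(s)<\eta\Big)>0\qquad\text{for every }\eta>0.
\end{equation}
Indeed, for large $m$ the event $\{\sup_{s\le1/m}X(s)<\eta,\ X(1/m)\le0\}$ has positive probability. It suffices to impose it on the increments over $m$ consecutive intervals.

By Theorem~\ref{th:cone}(b), the sample almost surely avoids the positive orthant during some initial interval. So, for small $\delta$, there is positive probability that it avoids this orthant on $[0,\delta]$ and that $X_i(\delta)<0$ for all $i$. Given this, the Markov property and \eqref{eq:stay} show that all the curves stay negative on $[\delta,1]$ with positive probability. Hence (a) fails.
\end{proof}

Define the \emph{critical sample size} $n^*$ as the supremum of those $n$ for which (b) holds, with $n^*=0$ if there are none. Thus SC holds if and only if $n\le n^*$.

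\begin{proposition}\label{prop:ex}
(a) We have $n^*=\infty$ if $\sigma>0$, if $\int_{|y|\le1}|y|^\alpha\,\Pi(\dd y)=\infty$ for some $\alpha>1$, or if $X$ is diffuse and symmetric.

(b) We have $n^*=0$ if $X$ has bounded variation and non-zero drift. This includes the centred Poisson, gamma and inverse Gaussian processes.

(c) Let $0\le a<1$, and let $X$ be centred, with $\sigma=0$ and
\[
\Pi(\dd x)=x^{-2}\exp\{(\log(1/x))^a\}\,\ind_{(0,1)}(x)\,\dd x.
\]
Then $n^*=\lfloor1/(1-a)\rfloor$.
\end{proposition}

\begin{proof}
(a) In the symmetric case $\rho=1/2$. For the other two cases, suppose that (D) holds. Then $\sigma=0$, and $x^\eta B(x)$ is non-decreasing near zero for every $\eta>0$. By \eqref{eq:reg}, $\Pi^+(x)+\Pi^-(x)=O(x^{-1-\eta})$, so the integral is finite for all $\alpha>1$. This contradicts the hypothesis. The same argument applies to $-X$.

(b) This is the classical one-dimensional case. We may assume that $X$ is diffuse with drift $d<0$. Then $B(x)\to-d>0$, $x\Pi^+(x)\to0$ and $\int_{(0,1]}x\,\Pi(\dd x)<\infty$. So (D) holds, and so does \eqref{eq:J} with $n=1$.

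(c) Write $u=\log(1/x)$. As $x\downarrow0$,
\[
\Pi^+(x)\sim x^{-1}e^{u^a},\qquad B(x)\sim\int_0^ue^{v^a}\,\dd v\asymp u^{1-a}e^{u^a}.
\]
Hence $x\Pi^+(x)/B(x)\asymp u^{a-1}$. So (D) holds for $X$, and it fails for $-X$ because $B>0$. The integral in \eqref{eq:J} is comparable to $\int^\infty u^{-n(1-a)}\,\dd u$, which diverges exactly when $n\le1/(1-a)$.
\end{proof}

\heading{Some comments on these results}

The processes in (c) have bounded jumps. After rescaling, they have the same mean, covariance and RKHS as Brownian motion and the centred Poisson process. All the values of $n^*$ therefore occur within a single RKHS.

These processes also have unbounded variation. For $a=0$, each of two independent copies is positive at arbitrarily small times. Yet there is almost surely an initial interval on which they are never positive together. So Rogozin's theorem on unbounded variation already fails for quadrants, although his integral test remains valid.

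\section{Maximum likelihood estimation: the role of the critical size}\label{sec:mle}

Let $X$ be a non-zero, centred, square integrable L\'evy process. Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent observations from model \eqref{eq:model}. With $s_i=2Y_i-1$, the log-likelihood is
\[
L_n(\beta,\beta_0)=-\frac1n\sum_{i=1}^n\log\big(1+\exp\{-s_i(\beta_0+\langle\beta,X_i\rangle_K)\}\big)<0.
\]
For a non-empty interval $I$, define the event
\[
F_n(I)=\Big\{\sup\{L_n(bK(t,\cdot),\beta_0):\ b\in\R,\ t\in[0,1],\ \beta_0\in I\}=0\Big\}.
\]
On this event a single impact point separates the classes, and the MLE does not exist in any parameter space containing these parameters. A compact range for the intercept is one of the restrictions proposed in Section 5 of \citet{bbc}.

\begin{theorem}\label{th:mle}
Let $I$ be a compact interval, and let $k$ be the size of the smaller class.
\begin{itemize}
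\item[(a)] For labels with $k\ge1$, we have $\P(F_n(I)\,|\,Y_1,\ldots,Y_n)=1$ if and only if $k\le n^*$.
\item[(b)] If $n^*=\infty$, then $\P(F_n(I))=1$ for all $n$. If $n^*<\infty$, then $\P(F_n(I))\le Ce^{-\kappa n}$ for some constants $C,\kappa>0$ depending on the law of $(X,Y)$.
\item[(c)] If $X$ is diffuse, then $\P(F_n(\R))=1$ for all $n$. If $X$ is not diffuse and $n\ge2$, then $L_n$ attains its maximum over $\mathcal H(K)\times\R$ with positive probability.
\end{itemize}
\end{theorem}

\begin{proof}
As $I$ is bounded, $F_n(I)$ occurs exactly when $Z=(X_1,\ldots,X_n)$ visits, during $[0,1]$, the orthant with signs $(s_i)$ or the opposite one. Given the curves, every label vector has positive probability. So the law of the curves given the labels is equivalent to their unconditional law, and we may treat the labels as fixed when deciding whether a probability is zero or one.

If $n^*=\infty$, parts (a) and (b) follow from Theorem~\ref{th:sc}. For the rest of these two parts, let $r=n^*+1<\infty$. Changing the sign of $X$ if necessary, assume $\int_0^1\rho^r\,\dd t/t<\infty$. Then $\rho(t)\to0$.

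(a) If $1\le k\le n^*$, then $X$ is diffuse and $\int_0^1\rho^k(1-\rho)^{n-k}\,\dd t/t=\infty$. One of the two orthants has exactly $k$ positive signs, and Theorem~\ref{th:cone}(a) shows that it is visited.

If $k\ge r$, both orthants have at least $r$ positive signs, so neither is entered immediately. For diffuse $X$, the last paragraph of the proof of Theorem~\ref{th:sc} shows that both are avoided on $[0,1]$ with positive probability. For non-diffuse $X$, both are avoided when no curve jumps.

(b) Let $\pi=\min_y\P(Y=y)>0$. Let $G_j$ be the event that $X$ is positive somewhere in $[2^{-j},2^{-j+1})$. By Lemma~\ref{lem:max}, $\P(G_j)\le320\rho(u)$ for $u\in[2^{-j-2},2^{-j-1}]$. Hence $\sum_j\P(G_j)^r<\infty$. Choose $j_0$ such that $\rho(2^{-j_0})<1$ and $\P(G_j)\le\pi/2$ for $j>j_0$.

Let $G$ be the event that $X$ is positive somewhere in $[2^{-j_0},1]$. We have $\P(G)<1$. In the diffuse case this follows from \eqref{eq:stay}. Otherwise, $\rho(t)\to0$ forces the drift to be non-positive, and $G$ fails when there are no jumps. By equivalence of the laws, $\lambda=\max_y\P(G\,|\,Y=y)<1$.

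If $k\ge r$ and $F_n(I)$ occurs, all the curves of one class are positive at a common time. The curves are independent given the labels, so for $k\ge r$,
\begin{align*}
\P(F_n(I)\,|\,Y_1,\ldots,Y_n)&\le2\lambda^k+2\sum_{j>j_0}\big(\P(G_j)/\pi\big)^k\\
&\le2\lambda^k+2^{1+r-k}\pi^{-r}\sum_j\P(G_j)^r.
\end{align*}
The claim follows, since $\P(k<\pi n/2)$ is exponentially small in $n$.

(c) Let $X$ be diffuse, and let $\Gamma=\{z:z_i>z_j\text{ whenever }Y_i=1,\ Y_j=0\}$. For fixed labels, exchangeability gives $\P(Z(t)\in\Gamma)=1/\binom nk$ for all $t>0$. So almost surely there are $t$ and $h$ with $s_i(X_i(t)-h)>0$ for all $i$. Take $\beta_0=-bh$ and let $b\to\infty$.

If $X$ is not diffuse, then with positive probability no curve jumps and both class sizes $n_0,n_1$ are positive. All the curves then coincide, and $L_n$ is maximized at $\beta=0$, $\beta_0=\log(n_1/n_0)$.
\end{proof}

\heading{Some comments on Theorem~\ref{th:mle}}

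The extension suggested by \citet{bbc} can be read as a claim about SC or as a claim about the MLE, and the two readings have different answers. The SC property holds exactly for $n\le n^*$. For $n\ge2$, the unrestricted MLE fails almost surely exactly when the process is diffuse; this needs only their Blumenthal argument, applied to orderings instead of signs. Both claims fail for the Poisson process on $[0,1]$.

Parts (a) and (b) give the statistical meaning of SC for L\'evy regressors. If it holds at all sample sizes, bounding the intercept gives no protection against separation by one impact point. If it fails at even one sample size, that restriction makes separation exponentially unlikely. These statements concern separation only. We do not claim that, in its absence, the supremum of the likelihood over $t$ is attained.

\end{document}
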